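# Radius of direct attraction of higher-order two-state neural networks with exponentially many memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a network of $n$ two-state neurons stores at least $2^{\alpha n}$ patterns, where $0<\alpha<1$ is fixed. We ask how many arbitrarily placed errors it can remove in one time step, if its objective function has a fixed degree $m$ and both the patterns and the weights may be chosen freely. For the modified updating rule of Vidyasagar, with errors allowed in each of the $m-1$ states that the rule uses, we determine the answer for $m\le5$ up to powers of $\log n$. It is $n^{1/2}$ for degree three, which is no better than for degree two. It rises to $n^{2/3}$ for degree four and stays there for degree five. For every fixed $m$ it is at most $n^{\ell/(\ell+1)}$ times a power of $\log n$, where $\ell=\lfloor m/2\rfloor$. The constructions store $2^{n-o(n)}$ patterns and also work under ordinary gradient updating. For that rule, the exponent is shown to be $1/2$ for degree three and less than one for every fixed degree.

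**Keywords.** Higher-order networks; modified updating; radius of direct attraction; one-step decoding; polynomial threshold functions.

## 1. Introduction

A synchronous two-state network with a multilinear objective function $E$ on $\{-1,1\}^n$ evolves by the *gradient rule*

$$x(t+1)=\operatorname{sign}\nabla E(x(t)).\tag{1}$$

A quadratic $E$ gives the synchronous form of the network of Hopfield (1982). For $E$ of degree $m$, Vidyasagar (1994) introduces a *modified rule*, which uses the last $m-1$ states. When no ties occur, it has the same fixed points as (1), and the length of each limit cycle divides $m$.

The same paper discusses the *radius of direct attraction* of a fixed point, that is, the number of errors that are sure to be removed in one step. Its example is the quartic function that Bruck & Blaum (1989) associate with the Hamming code, which has radius at least one under best neighbour updating. The radius under the modified rule is not examined. It is natural to ask what the higher degree gains in this respect when the stored patterns form a code of positive rate.

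Earlier work on attraction concerns other regimes. McEliece *et al* (1987) and Newman (1988) store polynomially many random patterns. Hillar & Tran (2018) store $2^{\Theta(\sqrt n)}$ patterns in a quadratic network with radius of order $\sqrt n$. Demircigil *et al* (2017) store exponentially many patterns, using an objective function of unbounded degree. Chaudhuri & Fiete (2017) do so with hidden neurons and iterative recall.

The closest upper bounds are those for locally decodable codes (Katz & Trevisan 2000; Kerenidis & de Wolf 2004). These bounds and their later refinements concern decoders that read few symbols. A neuron reads all the other neurons, with real weights of unrestricted size, so they do not apply directly.

In this paper it is shown that a quartic network can store $2^{n-o(n)}$ patterns with radius $n^{2/3}/\log^9n$ under either rule (theorem 1). It is then shown that, under the modified rule, a code of positive rate has radius at most $n^{\ell/(\ell+1)}(\log n)^{O(1)}$, where $\ell=\lfloor m/2\rfloor$ (theorem 2). This settles the exponent for degrees three, four and five. The quadratic case serves only as the point of comparison. For the gradient rule, we obtain the same upper bound when $m=3$ and a weaker one for larger $m$.

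## 2. Updating rules and direct attraction

Throughout, $m\ge2$ is fixed, $n$ is large, and

$$k=m-1,\qquad \ell=\lfloor m/2\rfloor,\qquad\text{so that }\ \ell\le k\le2\ell.$$

Implied constants may depend on $m$, and logarithms are to base two. We write $[n]=\{1,\dots,n\}$ and $\partial_S=\prod_{j\in S}\partial/\partial x_j$. Vector norms are Euclidean.

For $H\subseteq[n]$, let $x^H$ be the vector $x$ with its components in $H$ replaced by zero. For $c\in\{-1,1\}^n$, define the face

$$F(c,H)=\{y\in[-1,1]^n: y_j=c_j\text{ for }j\notin H\}.$$

Its centre is $c^H$. A multilinear polynomial attains its extreme values on a face at vertices.

A polynomial $Q$ of degree at most $k$ has a unique *polar form* $Q[x_1,\dots,x_k]$ that is symmetric, is affine in each argument, and satisfies $Q[x,\dots,x]=Q(x)$ (Ramshaw 1989). The polarization identity reads

$$Q[x_1,\dots,x_k]=\frac1{k!}\sum_{\emptyset\ne T\subseteq[k]}(-1)^{k-|T|}\,|T|^k\,Q\Big(\frac1{|T|}\sum_{s\in T}x_s\Big).\tag{2}$$

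Hence, if $|Q|\le M$ on a convex set, the polar form is $O(M)$ for arguments in that set.

Let $E$ be multilinear of degree at most $m$, and put $P_i=\partial E/\partial x_i$. The modified rule is

$$x_i(t+1)=\operatorname{sign}P_i[x(t),x(t-1),\dots,x(t-k+1)].\tag{3}$$

This is formula (59) of Vidyasagar (1994). The constants there average each homogeneous part of $\nabla E$ over all choices of distinct delays, which produces the polar form.

DEFINITION 1

The function $E$ *stores* $\mathcal C\subseteq\{-1,1\}^n$ *with radius* $r\le n$ under the modified rule if

$$c_iP_i[x_1,\dots,x_k]>0\tag{4}$$

for all $c\in\mathcal C$, all $i$, and all states $x_1,\dots,x_k$ within Hamming distance $r$ of $c$. It does so under the gradient rule if (4) holds whenever, in addition, $x_1=\dots=x_k$.

Thus a network whose recent states are all within distance $r$ of $c$ moves to $c$ at once and stays there. Storage under the modified rule implies storage under the gradient rule.

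One may instead allow a neuron with zero input to keep its present state. This changes the radius by at most one, because $P_i$ does not depend on the $i$th component.

## 3. Quartic networks

The construction uses a matrix with the restricted isometry property of compressed sensing.

*Lemma 1. Let $d=\lceil n/\log^2n\rceil$. There are a number $L=O(\log^3n)$ and a $d\times n$ matrix $A$ with entries $\pm d^{-1/2}$ such that, for every $s\in[n]$, each submatrix of $B=A^TA-I$ with at most $s$ rows and $s$ columns has operator norm at most $L\sqrt{s/n}$.*

*Proof.* Choose the signs independently and uniformly. By Vershynin (2018, theorem 4.6.1), a given $q\times q$ principal submatrix of $B$ has norm $O(\max(\delta,\delta^2))$, where $\delta=(\sqrt q+\lambda)/\sqrt d$, except with probability $2e^{-\lambda^2}$.

Take $\lambda^2=3q\log n$, and sum the failure probabilities over all $q$ and all index sets. With positive probability, every such norm is $O(\sqrt{q/n}\,\log^3n)$. A submatrix as in the statement lies in a principal one with $q\le2s$. □

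The matrix $B$ is symmetric, has zero diagonal, and satisfies $|B_{ij}|\le L/\sqrt n$. For $b\in\mathbb R^d$, put $v(x)=A^Tb-Bx$. Then

$$v(c+u)=c-Bu\qquad\text{whenever }Ac=b.\tag{5}$$

*Example 1.* The vector $Ac$ takes at most $(n+1)^d$ values on $\{-1,1\}^n$. So for some $b$, the set $\{c:Ac=b\}$ has $2^{n-O(n/\log n)}$ elements. The quadratic function $b^TAx-\frac12x^TBx$ has gradient $v(x)$, and $r$ errors change each component of $v$ by at most $2rL/\sqrt n$. The polar form of an affine function is its value at the mean of the arguments. Hence this set is stored with radius $\lfloor\sqrt n/\log^4n\rfloor$ under either rule, for every $m$. This is the familiar incoherence argument. □

To go further, we pass $v$ through a cubic that fixes $\pm1$ and has zero derivative there. The resulting objective function is a sum of functions of affine forms, as in Krotov & Hopfield (2016). Errors can make individual components of $v$ very inaccurate, but their total effect on any neuron turns out to be small.

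**Theorem 1.** *Let $m\ge4$ and $r=\lfloor n^{2/3}/\log^9n\rfloor$. For all large $n$, there is a multilinear $E$ of degree at most four that stores $2^{n-O(n/\log n)}$ patterns with radius $r$, under both the modified rule and the gradient rule.*

*Proof.* Put $s=kr+1$. Let $\mathcal U$ consist of the vectors in $\{0,\pm1,\pm2\}^n$ with at most $s$ nonzero components, so that $|\mathcal U|\le(5n)^s$.

For $u\in\mathcal U$, put $z=Bu$, and let $T$ index the $s$ components of $z$ of largest magnitude. Since $\|u\|^2\le4s$, lemma 1 gives

$$\sum_{j\in T}z_j^2\le\frac{4L^2s^2}n,\qquad z_j^2\le\frac{4L^2s}n\quad(j\notin T).\tag{6}$$

Therefore, uniformly in $i$ and $u$,

$$\sum_j|B_{ij}||z_j|^3\le8L^4\Big(\frac{s^3}{n^2}+\frac{s^{3/2}}n\Big)=o(1),\qquad\sum_{j\in T}|B_{ij}|z_j^2\le\frac{4L^3s^2}{n^{3/2}}=o(1).\tag{7}$$

Now choose $c\in\{-1,1\}^n$ uniformly. By (6), the coefficient vector of the random sum $\sum_{j\notin T}c_jB_{ij}z_j^2$ has norm at most $4L^3s/n$. By Hoeffding's inequality, the sum has magnitude at most

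$$12L^3s^{3/2}\sqrt{\log n}\,/n=o(1),$$

except with probability $2n^{-4s}$. Take a union bound over $i$ and $u$, and use (7). At least half of all $c$ then satisfy

$$\max_{i,\;u\in\mathcal U}\Big|\sum_jB_{ij}(3c_jz_j^2-z_j^3)\Big|=o(1).\tag{8}$$

Among these there is a set $\mathcal C$ of size at least $2^{n-1}(n+1)^{-d}$ on which $Ac$ has a common value $b$. Define

$$\Phi(x)=b^TAx+\sum_j\varphi(v_j(x)),\qquad\varphi(v)=\frac{6v^2-v^4}8.\tag{9}$$

For $c_j=\pm1$ we have $\varphi'(c_j-z_j)=c_j-(3c_jz_j^2-z_j^3)/2$. So (5) and (8) show that, for $c\in\mathcal C$ and $u\in\mathcal U$,

$$\frac{\partial\Phi}{\partial x_i}(c+u)=c_i+\frac12\sum_jB_{ij}(3c_jz_j^2-z_j^3)=c_i+o(1).\tag{10}$$

Let $E$ be the multilinear polynomial obtained from $\Phi$ by using $x_j^2=1$. At a state $x$, the value $P_i(x)$ is the mean of $\partial\Phi/\partial x_i$ as the $i$th component runs over $[-1,1]$. The integrand is a cubic, so by Simpson's rule this mean is a convex combination of its values at $-1,0,1$. Thus (10) gives $P_i(x)=c_i+o(1)$ whenever $x$ is within distance $kr$ of $c$.

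Finally, states $x_1,\dots,x_k$ within distance $r$ of $c$ lie in a common face $F(c,H)$ with $|H|\le kr$. On this face $P_i-c_i=o(1)$. By (2), $P_i[x_1,\dots,x_k]=c_i+o(1)$, which proves (4). □

## 4. Upper bounds on the radius

The plan is to encode each pattern in a quantum state of small entropy from which each component can still be read. This strategy, and the idea of splitting a decoder into two halves, come from Kerenidis & de Wolf (2004). Here the error in reading a polynomial $Q$ will depend only on the array

$$\nabla_\ell Q(c)=\big(\partial_SQ(c)\big)_{1\le|S|\le\ell},$$

even though $Q$ may have degree $2\ell$.

The difficulty is that (4) prescribes only signs, and does not make this array small. We shall have to discard patterns and average the polynomials. The property that permits this is the following.

DEFINITION 2

Multilinear polynomials $P_1,\dots,P_n$ of degree at most $k$ form an $(r,\Gamma)$*-decoder* for $\mathcal C$ if

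$$0<c_iP_i(y)\le\Gamma\,c_iP_i(c^H)\tag{11}$$

for all $c\in\mathcal C$, $i\in[n]$, $|H|\le r$ and $y\in F(c,H)$.

*Lemma 2. Suppose that $E$, of degree at most $m$, stores $\mathcal C$ with radius $r$.*

*(a) Under the modified rule, $\mathcal C$ has an $(r,2^k)$-decoder.*

*(b) Under the gradient rule with $m=3$, it has an $(\lfloor r/2\rfloor,8)$-decoder.*

*(c) Under the gradient rule with $g=\lfloor r/(2k)\rfloor\ge1$, it has an $(\lfloor r/2\rfloor,(k+1)(n/g)^k)$-decoder.*

*Proof.* Fix $i$ and write $P=\partial E/\partial x_i$. In all three cases $c_iP>0$ on $F(c,H)$ for $|H|\le r$.

(a) Inequality (4) extends to all arguments in $F(c,H)$, since the polar form is affine in each. The centre $c^H$ is the midpoint of $y$ and its reflection $2c^H-y$. Expanding $c_iP[c^H,\dots,c^H]$ in each argument gives an average of $2^k$ positive terms, one of which is $c_iP(y)$.

(b) Let $q$ be the quadratic part of $P$. Let $\mu$ be the maximum of $|q(u)|$ over $u\in[-1,1]^n$ with at most $r/2$ nonzero components. Suppose it is attained at $u^*$, with support $G$. We use the polynomial

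$$Q(x)=P(x^G+u^*)+P(x^G)+P(x^G-u^*).$$

On $F(c,H)$ with $|H|\le r/2$, all three terms have sign $c_i$, and their second difference is $2q(u^*)$. Hence $c_iQ$ is positive and at least $\mu$ there. For $y=c^H+u$ in this face,

$$Q(c^H+u)+Q(c^H-u)=2Q(c^H)+6q(u^G).$$

It follows that $c_iQ(y)\le2c_iQ(c^H)+6\mu\le8c_iQ(c^H)$.

(c) Let $x^*$ maximize $|P|$ on $[-1,1]^n$. Overwrite a uniformly random set of $j$ components of $x$ by those of $x^*$, and let $P^{(j)}(x)$ be the expected value of $P$ at the resulting point. This is a polynomial in $j$ of degree at most $k$, and $P^{(n)}(x)=P(x^*)$.

We use $Q=\sum_{a=0}^kP^{(ag)}$. For $y\in F(c,H)$ with $|H|\le r/2$, every term has sign $c_i$. Lagrange interpolation therefore gives $|P(x^*)|\le(n/g)^kc_iQ(y)$. Since also $|Q|\le(k+1)|P(x^*)|$ on $[-1,1]^n$, (11) follows. □

Let $h$ denote the binary entropy function.

*Lemma 3. Let $0<\varepsilon\le1/4$ and $I\subseteq[n]$. Suppose that for each $i\in I$ there is a multilinear $Q_i$ of degree at most $2\ell$ such that*

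$$c_iQ_i(c)>0,\qquad\|\nabla_\ell Q_i(c)\|^2\le\varepsilon^{\ell+1}Q_i(c)^2\tag{12}$$

*for all but a fraction $\varepsilon$ of the $c\in\mathcal C$. Then $\log|\mathcal C|\le nh(\varepsilon)+nh(2\varepsilon)+n-|I|$.*

*Proof.* For $a=\pm1$, define

$$\psi_a=\frac{(1,\;a\sqrt\varepsilon)^T}{\sqrt{1+\varepsilon}},\qquad\psi_a^\perp=\frac{(-a\sqrt\varepsilon,\;1)^T}{\sqrt{1+\varepsilon}},\qquad Z=\begin{pmatrix}0&\varepsilon^{-1/2}\\\varepsilon^{1/2}&0\end{pmatrix}.$$

The two vectors are orthonormal. With $\theta=(1-\varepsilon)/\sqrt\varepsilon$,

$$Z\psi_a=a\psi_a,\qquad Z^T\psi_a=a\psi_a+\theta\psi_a^\perp.\tag{13}$$

Put $\Psi_c=\bigotimes_j\psi_{c_j}$. Let $\Psi_{c,S}$ be the same product with $\psi_{c_j}^\perp$ in the positions $j\in S$. For fixed $c$, these vectors are orthonormal.

Given $Q=Q_i$, form a matrix $\widehat Q$ as follows. For each monomial, with variable set $T$, choose a uniformly random injection $T\to[2\ell]$. Replace $x_j$ by $Z$ acting on the $j$th factor if the image of $j$ is at most $\ell$, and by $Z^T$ otherwise. Then take the expectation. Exchanging the two halves of $[2\ell]$ shows that $\widehat Q$ is symmetric. By (13),

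$$\widehat Q\Psi_c=\sum_S\beta_{|S|}\,\theta^{|S|}\,\partial_SQ(c)\,\Psi_{c,S},$$

where $\beta_q$ is the probability that $q$ given variables all go to the upper half. Since $\beta_0=1$ and $\beta_q=0$ for $q>\ell$,

$$\|(\widehat Q-Q(c))\Psi_c\|^2\le\varepsilon^{-\ell}\|\nabla_\ell Q(c)\|^2.$$

The left side is the mean square deviation from $Q(c)$ of a measurement of $\widehat Q$ in the state $\Psi_c$. By (12) and Chebyshev's inequality, for uniform $c\in\mathcal C$ the sign of the outcome differs from $c_i$ with probability at most $2\varepsilon$.

We finish with the argument of Nayak (1999). Let $\mathsf S$ be the von Neumann entropy of the uniform mixture of the $\Psi_c$. It is at most the entropy of the diagonal of the mixture, which is $nh(\varepsilon/(1+\varepsilon))\le nh(\varepsilon)$.

The conditional entropy of $c$ given the quantum system is $\log|\mathcal C|-\mathsf S$. By strong subadditivity, this is at most the sum of the conditional entropies of the $c_i$. Each of these is at most one. For $i\in I$ it is at most $h(2\varepsilon)$, by data processing and Fano's inequality. □

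The large derivatives of a polynomial may occur in different places for different patterns. The next lemma removes this dependence on a large subset. Counting dimensions of products of polynomials is a device used by Radhakrishnan *et al* (2002) for set membership problems.

*Lemma 4. Let $Q_1,\dots,Q_n$ be multilinear of degree at most $k$, and let $1\le\sigma\le n/k$ be an integer. For every nonempty $\mathcal C$ there are $\mathcal C'\subseteq\mathcal C$ and numbers $\tau_{i,S}\ge0$ such that*

$$|\mathcal C'|\ge(2n^{\ell+1})^{-\sigma}|\mathcal C|,\qquad\sum_{i,S}\tau_{i,S}^2\le n(en/\sigma)^k,$$

$$|\partial_SQ_i(c)|\le\tau_{i,S}\|\nabla_\ell Q_i(c)\|\qquad(c\in\mathcal C',\ i\in[n],\ 1\le|S|\le\ell).\tag{14}$$

*Proof.* Let $\Omega$ be the set of pairs $(i,S)$, so that $|\Omega|\le n^{\ell+1}$. Put $\Theta=(en/\sigma)^k$, and define

$$p_c(i,S)=\frac{(\partial_SQ_i(c))^2}{n\|\nabla_\ell Q_i(c)\|^2},\qquad Y_q(\mathcal A)=\sum_{\omega\in\Omega^q}\max_{c\in\mathcal A}\prod_{j=1}^qp_c(\omega_j),$$

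where $0/0=0$.

Fix $i_1,\dots,i_\sigma$. The components of $\bigotimes_j\nabla_\ell Q_{i_j}(c)$ are polynomials of degree at most $k\sigma$ in $c\in\{-1,1\}^n$. As $c$ varies, these tensors therefore span a space of dimension at most $\sum_{j\le k\sigma}\binom nj\le\Theta^\sigma$.

For a unit vector in a subspace, each squared component is at most the corresponding diagonal entry of the orthogonal projection. These entries sum to the dimension. Summing over $i_1,\dots,i_\sigma$ gives $Y_\sigma(\mathcal C)\le\Theta^\sigma$.

We claim that if $Y_q(\mathcal A)\le\Theta^q$, then some $\mathcal A'\subseteq\mathcal A$ of size at least $(2|\Omega|)^{-q}|\mathcal A|$ has $Y_1(\mathcal A')\le\Theta$. This is clear for $q=1$. For $q>1$ and $\omega\in\Omega$, let $\lambda_\omega$ be the largest number such that

$$\mathcal A_\omega=\{c\in\mathcal A:p_c(\omega)\ge\lambda_\omega\}$$

has at least $|\mathcal A|/(2|\Omega|)$ elements.

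If $\sum_\omega\lambda_\omega\le\Theta$, delete every $c$ with $p_c(\omega)>\lambda_\omega$ for some $\omega$. At least half of $\mathcal A$ remains, and this set serves as $\mathcal A'$. Otherwise, the inequality

$$Y_q(\mathcal A)\ge\sum_\omega\lambda_\omega Y_{q-1}(\mathcal A_\omega)$$

shows that $Y_{q-1}(\mathcal A_\omega)\le\Theta^{q-1}$ for some $\omega$, and induction applies.

Obtain $\mathcal C'$ by applying the claim to $\mathcal C$, and set $\tau_{i,S}^2=n\max_{c\in\mathcal C'}p_c(i,S)$. □

For an array $a=(a_S)_{1\le|S|\le\ell}$ and $J\subseteq[n]$, put

$$N_J(a)=\sum_{j\in J}\Big(\sum_{S:\,j\in S\subseteq J}a_S^2\Big)^{1/2}.$$

The next lemma is a standard multilinear form of the mixed norm inequality of Littlewood (1930).

*Lemma 5. There is a constant $C_0$, depending only on $m$, with the following property. If $Q$ is multilinear of degree at most $k$ and $|Q|\le M$ on $F(c,J)$, then $N_J(\nabla_\ell Q(c))\le C_0M$.*

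*Proof.* Let $1\le q\le\ell$, and let $u_1,\dots,u_q\in[-1,1]^n$ be supported in $J$. The derivative of $Q$ at $c$ in these $q$ directions equals

$$\frac{k!}{(k-q)!}\sum_{e\in\{0,1\}^q}(-1)^{q-|e|}\,Q[c^J+e_1u_1,\dots,c^J+e_qu_q,c,\dots,c],$$

which is $O(M)$ by (2). Give $u_2,\dots,u_q$ independent random signs on $J$, and choose $u_1$ to maximize the derivative. Taking expectations and applying Khintchine's inequality in each of the $q-1$ random arguments gives

$$\sum_{j\in J}\Big(\sum_{j\in S\subseteq J,\ |S|=q}(\partial_SQ(c))^2\Big)^{1/2}=O(M).$$

Now sum over $q$. □

The exponent $\ell/(\ell+1)$ enters through the following sampling lemma.

*Lemma 6. Let $\tau_S\ge0$, for $1\le|S|\le\ell$, satisfy $\sum\tau_S^2\le\Lambda$. Let $\rho$ be an integer with $2\ell\le\rho<n$. There are a fixed set $H$ and a random set $J\supseteq H$, with $|J|\le(\ell+2)\rho$, such that for every array $a$,*

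$$\sum_{S\not\subseteq H}\tau_S|a_S|\le\eta\,\mathbb E N_J(a),\qquad\eta=\Big(\frac{\ell\,2^{\ell+1}\Lambda\,n^\ell}{\rho^{\ell+1}}\Big)^{1/2}.\tag{15}$$

*Proof.* Put $w_j^2=\sum_{S\ni j}\tau_S^2$, so that $\sum_jw_j^2\le\ell\Lambda$. List the indices in order of decreasing $w_j$. Cut the list into blocks $H=H_0,H_1,H_2,\dots$ of size $\rho$, the last possibly smaller. Then $w_j^2\le\ell\Lambda/(b\rho)$ for $j\in H_b$ with $b\ge1$.

Let $U$ be a uniformly random $\rho$-element subset of $[n]$. Independently, for each $j$, choose a set $S_j\ni j$ with probabilities $p_S=\tau_S^2/w_j^2$. If $w_j=0$, take $S_j=\{j\}$.

Fix $j$ with $w_j>0$. For $S\ni j$, let $\pi_S$ be the probability that $S\setminus\{j\}\subseteq U$. Then $\pi_S\ge\pi:=(\rho/(2n))^{\ell-1}$. With both sums taken over the sets $S\ni j$ such that $S\setminus\{j\}\subseteq U$, define

$$X_j(U)=\Big(\sum a_S^2\Big)^{1/2},\qquad\lambda(U)=\sum p_S/\pi_S.$$

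The Cauchy–Schwarz inequality gives

$$\sum_{S\ni j}\sqrt{p_S}\,|a_S|\le\pi^{-1/2}\,\mathbb E\big[\sqrt{\lambda(U)}\,X_j(U)\big]\le\pi^{-1/2}\,\mathbb E\Big[\frac{1+\lambda(U)}2X_j(U)\Big].$$

Now $\lambda$ is the density of the law obtained by drawing $S_j$ and then conditioning $U$ to contain $S_j\setminus\{j\}$. A set with this law can be produced from $U\cup(S_j\setminus\{j\})$ by deleting uniformly chosen elements outside $S_j\setminus\{j\}$ until $\rho$ remain. Since $X_j$ is monotone, both $\mathbb EX_j(U)$ and $\mathbb E[\lambda(U)X_j(U)]$ are at most $\mathbb EX_j(U\cup S_j)$. Hence

$$\sum_{S\ni j}\tau_S|a_S|\le w_j\pi^{-1/2}\,\mathbb EX_j(U\cup S_j).$$

This is trivially true when $w_j=0$ as well.

Put $J_b=H\cup U\cup\bigcup_{j\in H_b}S_j$. It contains $H_b$ and has at most $(\ell+2)\rho$ elements. Summing over $j\notin H$ yields

$$\sum_{S\not\subseteq H}\tau_S|a_S|\le\Big(\frac{\ell\Lambda}{\rho\pi}\Big)^{1/2}\sum_{b\ge1}b^{-1/2}\,\mathbb EN_{J_b}(a).$$

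Take $J=J_b$, where $b$ is chosen with probability proportional to $b^{-1/2}$. Since $\sum_bb^{-1/2}\le2\sqrt{n/\rho}$, we obtain (15). □

The four preceding lemmas are now combined.

*Lemma 7. There is a constant $\kappa$, depending only on $m$, such that the following holds for all large $n$. Suppose that $\mathcal C$ has an $(r,\Gamma)$-decoder with $r\le n$, and that an integer $D\ge\max(\Gamma,\log n)$ satisfies $r^{\ell+1}\ge n^\ell D^\kappa$. Then $\log|\mathcal C|\le n/D$.*

*Proof.* Since $D\ge\log n$, we may assume that $D$ exceeds any given constant. Set

$$W=D^{2\ell+7},\quad R=D^4W,\quad\sigma=\Big\lfloor\frac n{RD^3}\Big\rfloor,\quad\rho=\Big\lfloor\frac r{RD}\Big\rfloor,\quad\Lambda=(RD^4)^kRD^2.$$

The numbers $W,R,\Lambda$ are fixed powers of $D$, and the hypotheses imply $n\ge D^\kappa$. So if $\kappa$ is large enough, then

$$1\le\sigma\le n/k,\quad en/\sigma\le RD^4,\quad2\ell\le\rho<n,\quad k+R(\ell+2)\rho\le r,\quad\eta\le\frac1{2W},\tag{16}$$

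with $\eta$ as in (15).

*Step 1: construction.* We define codes $\mathcal C=\mathcal C_0\supseteq\dots\supseteq\mathcal C_R$ and, for each $i$, random sets $K_{i,0}\subseteq\dots\subseteq K_{i,R}$. With $P_1,\dots,P_n$ the given decoder, put

$$Q_{i,s}(x)=\mathbb E\,P_i(x^{K_{i,s}}).$$

Let $K_{i,0}$ be a uniformly random $k$-element set. In round $s=0,\dots,R-1$, apply lemma 4 to $\mathcal C_s$ and $Q_{1,s},\dots,Q_{n,s}$. This gives $\mathcal C_{s+1}$ and numbers $\tau_{i,S}$.

If $\sum_S\tau_{i,S}^2>\Lambda$, call $i$ *exceptional* and put $K_{i,s+1}=K_{i,s}$. Otherwise lemma 6 gives a fixed set $H_{i,s}$ and a random set $J_{i,s}$. Draw $J_{i,s}$ independently of $K_{i,s}$, and put $K_{i,s+1}=K_{i,s}\cup J_{i,s}$.

By (16), all these sets have at most $r$ elements. Each round makes at most $n/(RD^2)$ indices exceptional. So the set $I$ of indices that are never exceptional has $|I|\ge n-n/D^2$. Moreover,

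$$\log|\mathcal C|-\log|\mathcal C_R|\le R\sigma\log(2n^{\ell+1})=O(n/D^2).\tag{17}$$

Fix $i\in I$ and $c\in\mathcal C_R$. Omit the subscript $i$ from the polynomials and sets, and write $M_s=c_iQ_s(c)>0$.

*Step 2: the values $M_s$ seldom grow.* By (11),

$$M_s\le\Gamma M_{s'}\qquad(s\le s').\tag{18}$$

Each $k$-element set $K$ is chosen as $K_0$ with probability at least $n^{-k}$. So (11) also gives $|P|\le\Gamma n^kM_0$ on $F(c,K)$. It follows that $|\partial_SP(c)|\le\Gamma n^kM_0$ for $|S|\le k$. Taylor's formula at $c$ now bounds $|P|$ on $[-1,1]^n$, and hence every $M_s$, by $\Gamma(3n^2)^kM_0$.

Divide the rounds into $D^4$ consecutive windows of length $W$, and put $\overline M_s=\max_{s'\le s}M_{s'}$. Call the window $\{s_0,\dots,s_0+W-1\}$ *steady* for $c$ if $\overline M_{s_0+W}\le2\overline M_{s_0}$. The number of windows that are not steady is at most $\log(\Gamma(3n^2)^k)\le D^2$.

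*Step 3: the derivatives in one round.* Write $\nabla_\ell Q_s(c)=a_s=a_s'+a_s''$, where $a_s'$ keeps the entries with $S\subseteq H_s$ and $a_s''$ keeps the others. Put $X=C_0\Gamma M_{s+1}$.

For each value $J$ of $J_s$, (11) gives $|Q_s|\le\Gamma c_iQ_s(c^J)$ on $F(c,J)$. The expectation of this bound is $\Gamma M_{s+1}$. By lemma 5, $\mathbb EN_{J_s}(a_s)\le X$. Since $J_s\supseteq H_s$, it follows that $\|a_s'\|\le X$. By (14) and (15),

$$\|a_s''\|^2\le\|a_s\|\sum_{S\not\subseteq H_s}\tau_S|(a_s)_S|\le\eta X\|a_s\|.$$

Thus $\|a_s\|^2\le X^2+X\|a_s\|$, which implies $\|a_s\|\le2X$. Using (16), we conclude that

$$\|a_s'\|\le C_0\Gamma M_{s+1},\qquad\|a_s''\|\le C_0\Gamma M_{s+1}/\sqrt W.\tag{19}$$

*Step 4: summing over a window.* For $s'>s$, the set $K_{s'}$ always contains $H_s$. So $Q_{s'}$ does not depend on the variables in $H_s$. The arrays $a_s'$ therefore have pairwise disjoint supports.

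Let $Q$ be the sum of the $Q_s$ over a window that is steady for $c$. Let $s_0$ be its first round, and put $\mu=\overline M_{s_0}$. By (18), $c_iQ(c)\ge W\mu/\Gamma$. Apply (19), using orthogonality for the $a_s'$ and the triangle inequality for the $a_s''$. This gives $\|\nabla_\ell Q(c)\|\le4C_0\Gamma\mu\sqrt W$. Hence

$$\frac{\|\nabla_\ell Q(c)\|^2}{Q(c)^2}\le\frac{16C_0^2\Gamma^4}W\le D^{-2(\ell+1)}.$$

By step 2, for each $i\in I$ some one window is steady for all but a fraction $D^{-2}$ of the $c\in\mathcal C_R$. Lemma 3 applies with $\varepsilon=D^{-2}$, and gives $\log|\mathcal C_R|=O(nD^{-2}\log D)$. Together with (17), this proves the lemma. □

We can now state the upper bounds.

**Theorem 2.** *For each $m\ge2$ there are constants $\gamma,\delta>0$ with the following properties. Let $n$ be large, and let a multilinear $E$ of degree at most $m$ store $\mathcal C$ with radius $r\ge1$.*

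*1. Under the modified rule, and also under the gradient rule if $m=3$,*

$$\log|\mathcal C|=O\Big(n\log n\,\big(n^\ell/r^{\ell+1}\big)^\gamma\Big),\qquad\ell=\lfloor m/2\rfloor.\tag{20}$$

*2. Under the gradient rule, if $r\ge n^{1-\delta}$, then $\log|\mathcal C|\le n^{1-\delta}$.*

*Proof.* For part 1, put $\gamma=1/\kappa$ and $\xi=(r^{\ell+1}/n^\ell)^\gamma$. If $\xi<2\log n$, then (20) follows from $\log|\mathcal C|\le n$. Otherwise, use lemma 2(a) and lemma 7 with $D=\lfloor\xi\rfloor$. For the gradient rule with $m=3$, the case $r=1$ is trivial. For $r\ge2$, use lemma 2(b) and argue in the same way with $\lfloor r/2\rfloor$ in place of $r$.

For part 2, choose $\delta$ so that $\delta(\ell+1+\kappa(k+1))<1$. Lemma 2(c) gives an $(\lfloor r/2\rfloor,\Gamma)$-decoder with $\Gamma=O(n^{k\delta})$. Lemma 7 then applies with $D=\lceil n^{(k+1)\delta}\rceil$. □

*Remark.* The proof never uses the fact that the $P_i$ are the derivatives of a single function. So theorem 2 also holds for networks with asymmetric weights.

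COROLLARY 1

*Fix $0<\alpha<1$. Let $r_m(n)$ be the largest radius with which an objective function of degree at most $m$ stores at least $2^{\alpha n}$ patterns under the modified rule. Up to factors bounded by powers of $\log n$,*

$$r_2(n)\approx r_3(n)\approx n^{1/2},\qquad r_4(n)\approx r_5(n)\approx n^{2/3}.$$

*For fixed $m\ge6$, and to the same accuracy, $r_m(n)$ lies between $n^{2/3}$ and $n^{\ell/(\ell+1)}$. The estimate for $m=3$ also holds under the gradient rule.*

*Proof.* The lower bounds are example 1 and theorem 1. If $\log|\mathcal C|\ge\alpha n$, then (20) gives $r^{\ell+1}\le n^\ell(\log n)^{O(1)}$. □

## 5. Conclusions

We have studied how many errors a network of fixed degree can remove in one step when it stores a code of positive rate. Under modified updating, the exponent of the best radius depends on the degree in an uneven way. Cubic terms leave it at $1/2$, quartic terms raise it to $2/3$, and quintic terms leave it at $2/3$. These exponents are attained with rate tending to one. Under either rule, no fixed degree permits a code of positive rate to be recovered in one step from a constant fraction of arbitrarily placed errors.

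Two questions are not settled here. One is the exact exponent under the modified rule for $m\ge6$. The other is whether the gradient rule can exceed the exponent $2/3$ when $m$ is four or five. By lemma 7, a code that does so can have no $(r,\Gamma)$-decoder at that radius with $\Gamma=n^{o(1)}$.
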